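# A Short Proof of the Shaw–Wagelmans Bound for Integer Capacitated Lot Sizing with Piecewise Linear Production Costs and General Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shaw and Wagelmans showed that the single-item Capacitated Economic Lot Size problem with piecewise linear production costs can be solved in $O(n^2\bar q\bar d)$ time. Here $n$ is the number of periods, $\bar q$ the average number of pieces and $\bar d$ the average demand. Demands and lots are nonnegative integers, arithmetic has unit cost, and the holding costs are arbitrary functions that can be evaluated in constant time. We give a proof that needs neither their queue nor its amortized analysis. For a piece that admits $w$ lot sizes, any $w$ consecutive states of the dynamic program have a common predecessor, and two running minima started there evaluate all $w$ states. This device is the minimum filter of van Herk and of Gil and Werman, which we prove in full. One recursion covers any number of pieces, backlogging and inventory bounds, and one substitution adds start-up costs.

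**Key words:** Capacitated lot sizing, dynamic programming, pseudo-polynomial algorithms, running minima.

## 1 Introduction

The single-item Capacitated Economic Lot Size problem asks how much of a product to make in each of $n$ periods, so that known demands are met at the least total production and holding cost. Production is limited in every period. Depending on the model, demand may be met late, inventory may be bounded, and restarting production may carry a charge.

Several special cases have polynomial algorithms. These include the uncapacitated model of Wagner and Whitin (1958) and the model with concave costs and constant capacities of Florian and Klein (1971). For later results of this kind, see Koca *et al.* (2014) and Mehiri *et al.* (2026). The general problem is NP-hard, as shown by Florian *et al.* (1980). They also gave an $O(n^2\bar c\bar d)$ dynamic program, where $\bar c$ and $\bar d$ are the average capacity and demand.

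Shaw and Wagelmans (1998) replaced $\bar c$ by $\bar q$, the average number of linear pieces of the production cost functions. Their algorithm optimizes over integer lots and allows any holding costs that can be evaluated in constant time. It reduces each step of a dynamic program to finding the minimum in every position of a sliding window. The candidates for this minimum are kept in a monotone double-ended queue, and the running time follows from an amortized count of deletions.

Window minima have been studied in other fields as well. Gribanov *et al.* (2022) describe a folklore solution with two stacks and review related work on knapsack problems. In image processing, van Herk (1992) and Gil and Werman (1993) independently found a method that uses only running minima. Felzenszwalb and Huttenlocher (2012) discuss minimum convolutions of this kind as a tool for dynamic programming. In lot sizing, Papadopoulos (2026) uses running minima for all-units discounts without production capacities, where the windows are bounded on one side only.

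In this paper we prove the theorem of Shaw and Wagelmans, with all of its extensions, from running minima alone. The bound is theirs, and so is the reduction to window minima. The idea behind Theorem 1 belongs to van Herk and to Gil and Werman, and cumulative production is a classical choice of state. Our contribution is the short proof that results from combining them. We know of no earlier proof of the theorem along these lines. None of the cited results is used as a black box.

Section 2 states the model and Section 3 proves the bound. Section 4 adds start-up costs and makes two further observations. Section 5 compares the argument with earlier ones, and Section 6 concludes.

## 2 Problem Description

Let $d_1,\dots,d_n$ be nonnegative integer demands. Write $D_t=d_1+\dots+d_t$ and $D=D_n=n\bar d$. We assume $D\ge1$, since otherwise nothing is produced.

The production cost of period $t$ is given by a set $P_t$ of $q_t\ge1$ *pieces*, and $\bar q=\sum_t q_t/n$. A piece $(a,b,f,p)$, with integers $0\le a\le b$, allows any lot $x$ with $a\le x\le b$ to be produced at cost $f+px$. Pieces may overlap or leave gaps, and $f$ and $p$ are arbitrary real numbers. A capacity $c_t$ means that $b\le c_t$ for all pieces in $P_t$. For example, a set-up cost $f_t$ with unit cost $p_t$ gives the two pieces $(0,0,0,0)$ and $(0,c_t,f_t,p_t)$.

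A *plan* selects a piece and a lot in every period. The problem is

$$
(P)\qquad
\begin{array}{lll}
\min & \sum_{t=1}^n \big(f_t+p_tx_t+h_t(s_t)\big) & \\
\text{s.t.} & s_t=s_{t-1}+x_t-d_t & t=1,\dots,n\\
& (a_t,b_t,f_t,p_t)\in P_t & t=1,\dots,n\\
& a_t\le x_t\le b_t,\quad x_t \text{ integer} & t=1,\dots,n\\
& s_0=s_n=0. &
\end{array}
$$

The holding cost $h_t$ is any function with values in $\mathbb R\cup\{+\infty\}$. Its values at negative arguments are backlogging costs. To forbid backlogging or to bound the inventory, we give the excluded levels the cost $+\infty$. A plan is feasible if its cost is finite. Each arithmetic operation, comparison, array access and evaluation of $h_t$ takes constant time.

Shaw and Wagelmans do not list integrality among their constraints, but their recursions range over integer lots and inventories, so $(P)$ is the problem they solve. Some such restriction is unavoidable, because finitely many evaluations of an arbitrary $h_t$ cannot exclude a dip at a fractional level. With integer lots, a piece on an open or half-open interval is described by its first and last integer points. We return to real lots in Subsection 4.2.

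The lots of a plan sum to $D$. We therefore discard pieces with $a>D$ and shorten the others so that $b\le D$.

## 3 The Dynamic Programming Procedure

We first write down the recursion and then show how to evaluate it in $O(D)$ time per piece.

### 3.1 The Recursion

For $X=0,\dots,D$, let $F_t(X)$ be the least cost of periods $1,\dots,t$ subject to $x_1+\dots+x_t=X$. A minimum over the empty set is $+\infty$, and we put $F_t(X)=+\infty$ for all other integers $X$. Thus $F_0(0)=0$ is the only finite value of $F_0$, and the optimal value of $(P)$ is $F_n(D)$.

Suppose that cumulative production rises from $Y$ to $X$ in period $t$. Then the lot is $X-Y$ and the ending inventory is $X-D_t$. The piece $(a,b,f,p)$ allows this lot exactly when $X-b\le Y\le X-a$, and charges $f+pX-pY$ for it. Hence, for $0\le X\le D$,

$$
F_t(X)=h_t(X-D_t)+\min_{(a,b,f,p)\in P_t}\Big\{f+pX+\min_{X-b\le Y\le X-a}\big(F_{t-1}(Y)-pY\big)\Big\}. \tag{1}
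$$

### 3.2 The Common Predecessor

Fix a period and a piece, and let $g(Y)=F_{t-1}(Y)-pY$. The inner minimum in (1) is

$$
G(X)=\min\{g(Y)\mid Y \text{ integer},\ X-b\le Y\le X-a\}.
$$

We call $[X-b,\,X-a]$ the *window* of the state $X$.

**Theorem 1** *Let $0\le a\le b\le D$ be integers with $D\ge1$, and suppose that $g:\mathbb Z\to\mathbb R\cup\{+\infty\}$ can be evaluated in constant time. Then $G(0),\dots,G(D)$ can be computed in $O(D)$ time.*

**Proof.** Let $w=b-a+1$. Fix an integer $m$, and let $M(Y)$ be the minimum of $g$ over the integers between $m$ and $Y$, both included. Starting from $M(m)=g(m)$ and moving outwards in both directions, we obtain

$$
M(m\pm j)=\min\{M(m\pm(j-1)),\ g(m\pm j)\},\qquad j=1,\dots,w-1, \tag{2}
$$

in $O(w)$ time. For each of the $w$ states $X=m+a,\dots,m+b$, the window contains $m$, so both of its ends lie within distance $w-1$ of $m$. Splitting the window at $m$ gives

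$$
G(X)=\min\{M(X-b),\ M(X-a)\}. \tag{3}
$$

Thus any $w$ consecutive values of $G$ take $O(w)$ time. The states $0,\dots,D$ are covered by $\lceil (D+1)/w\rceil$ such groups, so the total time is $O(D+w)=O(D)$. $\square$

Table 1 shows one group with $w=4$. By (3), the four windows that contain $m$ have minima $\min\{2,6\}$, $\min\{5,6\}$, $\min\{5,3\}$ and $\min\{6,3\}$.

| $Y-m$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|---|
| $g(Y)$ | 2 | 7 | 5 | 6 | 8 | 3 | 4 |
| $M(Y)$ | 2 | 5 | 5 | 6 | 6 | 3 | 3 |

Table 1: Running minima from a common predecessor $m$

### 3.3 The Algorithm

Formulas (1)–(3) make up the whole algorithm. Below, `g(Y)` abbreviates $F_{t-1}(Y)-pY$, which is $+\infty$ outside $\{0,\dots,D\}$.

```
F_t(X) = +∞ for t = 0,...,n and X = 0,...,D;  then F_0(0) = 0
for t = 1 to n
   for each (a,b,f,p) in P_t
      for m = -a to D-a in steps of b-a+1
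         M(m) = g(m)
         for j = 1 to b-a
            M(m-j) = min{ M(m-j+1), g(m-j) }
            M(m+j) = min{ M(m+j-1), g(m+j) }
         for X = m+a to min{m+b, D}
            v = h_t(X-D_t) + f + pX + min{ M(X-b), M(X-a) }
            F_t(X) = min{ F_t(X), v }
return F_n(D)
```

By Theorem 1, each of the at most $n\bar q$ pieces takes $O(D)$ time. The total is $O(n\bar qD)=O(n^2\bar q\bar d)$.

The instance is infeasible if $F_n(D)=+\infty$. Otherwise we recover an optimal plan backwards from $t=n$ and $X=D$. We try all pieces and lots of period $t$ to find a piece and a predecessor $Y$ that attain (1), and continue from $(t-1,Y)$. This takes $O(q_tD)$ time in period $t$, which is within the same bound.

Storing every $F_t$ takes $O(nD)$ space. The optimal value alone needs only $F_{t-1}$, $F_t$ and $M$, and hence $O(D)$ working space. We have proved the following.

**Theorem 2** *Problem $(P)$, with or without backlogging and inventory bounds, can be solved in $O(n^2\bar q\bar d)$ time. The working space is $O(D)$ for the optimal value and $O(nD)$ for an optimal plan.*

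## 4 Extensions

Subsection 4.1 completes the proof of the results of Shaw and Wagelmans. The other two subsections are not needed for that purpose.

### 4.1 Start-up Costs

Give each piece the label 1 if it involves a set-up, and the label 0 otherwise. Let $y_t$ be the label of the piece chosen in period $t$, with $y_0=0$. A start-up cost $r_t$ is paid when $y_{t-1}=0$ and $y_t=1$. A set-up without production, if permitted, is a piece with label 1 that allows the lot 0. Providing for this and for idleness adds at most two pieces per period.

Let $F_t^y(X)$ be defined as $F_t(X)$, with start-up costs included and with the condition $y_t=y$. Then $F_0^0=F_0$ and $F_0^1\equiv+\infty$. Distinguishing the two values of $y_{t-1}$ shows that $F_t^y(X)$ is given by the right-hand side of (1), taken over the pieces with label $y$, with $F_{t-1}(Y)$ replaced by

$$
\min\{F_{t-1}^0(Y)+r_ty,\ \ F_{t-1}^1(Y)\}. \tag{4}
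$$

Expression (4) takes constant time to evaluate, so Theorem 1 again gives $O(D)$ time per piece. The optimal value is $\min\{F_n^0(D),F_n^1(D)\}$. When recovering a plan, we also try both values of $y_{t-1}$.

**Theorem 3** *Problem $(P)$ with start-up costs, with or without backlogging and inventory bounds, can be solved in $O(n^2\bar q\bar d)$ time and within the space bounds of Theorem 2.*

This contains Theorems 2–5 of Shaw and Wagelmans, as well as the combinations of features that they mention after their Theorem 5. In particular, a set-up cost plus a linear cost has $\bar q=O(1)$ and gives $O(n^2\bar d)$.

### 4.2 Real Lots

Now let a piece allow every real lot in $[a,b]$, where $a$ and $b$ are still integers. Assume that

$$
h_t(k+\lambda)\ge(1-\lambda)h_t(k)+\lambda h_t(k+1)\qquad\text{for all } t,\ k\in\mathbb Z,\ 0<\lambda<1. \tag{5}
$$

This holds, for example, if any inventory bounds are integers and, within them, $h_t$ is concave on every interval $[k,k+1]$.

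Take a feasible real plan with cumulative production $0=X_0,X_1,\dots,X_n=D$. Keep its pieces and labels, draw one number $\theta$ uniformly from $[0,1)$, and replace every $X_t$ by $\lfloor X_t+\theta\rfloor$. This leaves $X_0$ and $X_n$ unchanged. It also preserves $X_{t-1}+a_t\le X_t\le X_{t-1}+b_t$, because $a_t$ and $b_t$ are integers.

The rounded value is $\lfloor X_t\rfloor$ or $\lceil X_t\rceil$ and has mean $X_t$. So the expected production and start-up costs are unchanged, and by (5) the expected holding cost does not increase. Some $\theta$ therefore gives an integer plan that costs no more than the real one.

**Theorem 4** *If the pieces are closed intervals with integer ends and the holding costs satisfy (5), then Theorems 2 and 3 also hold for real lots.*

### 4.3 A Shortest Path Formulation

The loops in Subsection 3.3 do not depend on the costs, so the algorithm can be drawn as a fixed network. Take a node $(t,X)$ for $0\le t\le n$ and $0\le X\le D$. For each period $t$, piece and value of $m$ in the algorithm, add new nodes $v_Y$ for $|Y-m|\le b-a$, with the following arcs:

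1. from $(t-1,Y)$ to $v_Y$, of length $-pY$, if $0\le Y\le D$;
2. from $v_{m\pm(j-1)}$ to $v_{m\pm j}$, of length 0, for $j=1,\dots,b-a$;
3. from $v_{X-b}$ and from $v_{X-a}$ to $(t,X)$, of length $f+pX+h_t(X-D_t)$, if $m+a\le X\le\min\{m+b,D\}$ and this length is finite.

For $X$ as in item 3, these nodes lead from $(t-1,Y)$ to $(t,X)$ exactly when $Y$ lies between $m$ and an end of the window of $X$, that is, when $a\le X-Y\le b$. Every such path has length $f+p(X-Y)+h_t(X-D_t)$. The paths from $(0,0)$ to $(n,D)$ therefore represent exactly the feasible plans, with their costs. Each piece contributes $O(D)$ nodes and arcs.

**Theorem 5** *Problem $(P)$ is a shortest path problem in an acyclic network with $O(n^2\bar q\bar d)$ nodes and arcs. Apart from its arc lengths, the network depends only on the demands, the ends of the pieces and the forbidden inventory levels.*

## 5 Comparison with Earlier Proofs

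Table 2 lists what a reader must verify in the original proof and in the present one.

| | Shaw and Wagelmans | This paper |
|---|---|---|
| Window minima | a monotone queue and the preservation of its invariant | identity (3) |
| Running time | amortized count of deletions | lengths of fixed loops |
| Boundary cases | four ranges for the window minima, three for the value function | the value $+\infty$ |
| Backlogging and several pieces | two further recursions | included in (1) |
| Start-up costs | a triple recursion for one linear part | substitution (4) for any number of pieces |
| All features together | left to the reader | Theorem 3 |

Table 2: Ingredients of the two proofs

The first two rows are the essential difference. The others come from working with one model and one state range throughout.

Other known methods for window minima would also give the bound, but they need more apparatus. The two-stack queue described by Gribanov *et al.* (2022) is the nearest, since its stacks also hold running minima. It adds a procedure for moving elements between the stacks and an amortized analysis of that procedure. The convolution method of Axiotis and Tzamos (2019) relies on the matrix searching algorithm of Aggarwal *et al.* (1987), whose proof would have to be counted as part of the argument.

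This comparison concerns proofs only. We have run no experiments and make no claim about practical speed.

## 6 Conclusion

For integer lots and holding costs that can be evaluated in constant time, the $O(n^2\bar q\bar d)$ bound follows from the standard recursion and one observation: $w$ consecutive windows of $w$ integers each share a point. Splitting them at that point leaves two running minima. The same argument covers backlogging, inventory bounds and start-up costs together.
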